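# Deciding What to Keep Learning: A Local Rate-Distortion Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that picks its own learning target must judge how much regret each candidate will cost. Existing guarantees base this judgment on one point of the rate-distortion curve $\mathcal R$, and they grow at least as $\sqrt T$ in the effective horizon $T$. We show that the slope of the curve is what matters. Assuming only the information-ratio bound $\Gamma$ used by Arumugam and Van Roy (2021a), we give an agent whose discounted regret, from any period onward, is at most half of their bound and at most
$$2\int_0^\infty \min\Big\{T,\ \frac{\Gamma\,|\mathcal R'(u)|}{u}\Big\}\,du .$$
The improvement can be from $\sqrt T$ to $\log^2T$. For every curve satisfying a mild compatibility condition, this guarantee is optimal in the worst case up to a factor of 12. Their algorithm cannot attain it with any choice of Lagrange multiplier. A second agent attains the same order at all horizons without knowing $T$ or $\Gamma$.

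## 1 Introduction

A learning agent pays for information with regret, and the price changes as it learns. While the agent knows little, its mistakes are large and instructive. Once it performs well, its mistakes are small and teach it very little. The cost of a learning target therefore depends on how much of its information must be acquired at each stage.

Russo and Van Roy (2022) used rate-distortion theory to bound the cost of learning a fixed, near-optimal target. Arumugam and Van Roy (2021a) handed the choice of target to the agent. Their algorithm, Blahut-Arimoto Satisficing Thompson Sampling (BLASTS), solves a new rate-distortion problem in every period and competes with all targets from all starting times. Both analyses summarize a target by its rate $I$ and a measure $D$ of its shortfall. Both give regret of order $\sqrt{\Gamma TI}+TD$.

These analyses charge the same price for every nat. Yet an information ratio of at most $\Gamma$ means that an agent trailing its target by $\Delta$ pays at most $\Gamma/\Delta$ per nat. Information is expensive only when $\Delta$ is small, and by then the agent should already have most of what it needs. This raises a question: *how much can remain to be learned by an agent that already performs well?*

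We show that the information acquired while trailing a target by at most $x$ is at most $I-\mathcal R(D+x)$ in expectation. Integrating over $x$ gives a regret bound governed by the slope of $\mathcal R$. To preserve this bound while targets change, we introduce a *local rate*, which tells the agent when to abandon a partly learned target. We also prove a matching lower bound, curve by curve. Finally, we construct an 18-action problem on which our agent has regret $O(\log^2T)$ and every tuning of BLASTS has regret $\Omega(\sqrt T)$.

Sections 2 and 3 give the background and the setting. Section 4 presents the algorithm, Section 5 the regret analysis, and Section 6 the lower bounds. Related work and all proofs are in the appendix.

## 2 Background

### 2.1 Information Theory

Logarithms are natural. We write $\mathbb H$ for entropy, $\mathbb I$ for mutual information, and $\mathrm{kl}(a\|b)$ for the relative entropy between Bernoulli laws. We use the chain rule, data processing, Pinsker's inequality, and the following standard facts (Cover and Thomas, 2006).

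- **(I1)** If $X_1,\dots,X_n$ are independent, then $\mathbb I(X_1,\dots,X_n;Y)\ge\sum_i\mathbb I(X_i;Y)$.
- **(I2)** If an event has probability $a$ under the joint law of $(X,Y)$ and $b$ under the product of the marginals, then $\mathbb I(X;Y)\ge \mathrm{kl}(a\|b)$.
- **(I3)** (Fano) If $X$ takes at most $m$ values and $\mathbb P(Y\ne X)\le\zeta\le1$, then $\mathbb H(X|Y)\le\zeta\log(em/\zeta)$.

### 2.2 Rate-Distortion Theory

Let $X$ be a source, $\mathcal A$ a finite set, and $d$ a bounded distortion function with $\min_{a\in\mathcal A}d(a,X)=0$. For $u\ge0$, define
$$\mathcal R(u)=\inf\{\mathbb I(X;B):\mathbb E[d(B,X)]\le u\},\qquad \bar u=\min_{a\in\mathcal A}\mathbb E[d(a,X)],$$
where $B$ ranges over outputs of kernels from $X$ to $\mathcal A$.

**Fact 1.** *The function $\mathcal R$ is finite, convex and continuous. It is strictly decreasing on $[0,\bar u]$ and zero on $[\bar u,\infty)$. For $u\le\bar u$, the infimum is attained by a kernel with distortion exactly $u$.*

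These properties are classical (Csiszár, 1974). For a general source, attainment and continuity at zero hold because the kernels form a weakly compact subset of $L^2$, on which distortion is continuous and rate is lower semicontinuous.

We call $s(u)=-\mathcal R'(u)$ the *slope*, taking right derivatives. It is non-increasing, and $\mathcal R(u)=\int_u^\infty s$.

## 3 Sequential Decision-Making & Rate-Distortion Theory

### 3.1 Problem Formulation

We use the model of Arumugam and Van Roy (2021a). The environment $\mathcal E$ is a random variable, and the action and observation sets $\mathcal A$ and $\mathcal O$ are finite. The agent selects $A_t$ using the history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$ and independent randomness. Given $\mathcal E$, $H_t$ and $A_t$, the observation $O_{t+1}$ has a time-invariant law that depends only on $(\mathcal E,A_t)$.

The reward is $r(A_t,O_{t+1})$. Let $\bar r(a)$ be the mean reward of $a$ given $\mathcal E$, and let $A_\star$ be a maximizer chosen as a function of $\mathcal E$. Our distortion function is the regret
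$$d(a,\mathcal E)=\bar r(A_\star)-\bar r(a).$$

A subscript $t$ indicates a quantity computed under the posterior given the realized history $H_t$. This applies to $\mathbb P_t,\mathbb E_t,\mathbb I_t$, and to $\mathcal R_t,s_t,\bar u_t$ with source $\mathcal E$. For $\gamma\in[0,1)$, put
$$\mathrm{Reg}_\tau=\mathbb E_\tau\Big[\sum_{t\ge\tau}\gamma^{t-\tau}d(A_t,\mathcal E)\Big],\qquad T=\frac1{1-\gamma}.$$

### 3.2 Target Actions

A *target action* $\tilde A$ is drawn from a kernel $p(\cdot\,|\,\mathcal E)$ on $\mathcal A$, using randomness independent of the interaction. A kernel selected in period $t$ may depend on $H_t$. When we refer to that target later, we keep the same kernel.

To *probability match* $\tilde A$ is to play an independent draw $A$ from $\mathbb P_t(\tilde A\in\cdot)$. With $O$ the resulting observation, define
$$I_t(\tilde A)=\mathbb I_t(\mathcal E;\tilde A),\qquad D_t(\tilde A)=\mathbb E_t[d(\tilde A,\mathcal E)],$$
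$$\Delta_t(\tilde A)=\mathbb E_t[\bar r(\tilde A)-\bar r(A)],\qquad g_t(\tilde A)=\mathbb I_t(\tilde A;(A,O)).$$
Probability matching incurs expected regret $D_t+\Delta_t$. Throughout, we make the same single assumption as Arumugam and Van Roy.

**Assumption 1.** *There is $\Gamma>0$ such that $\Delta_t(\tilde A)^2\le\Gamma g_t(\tilde A)$ for all histories and all targets.*

BLASTS probability matches a minimizer of $I_t(\tilde A)+\beta\,\mathbb E_t[d(\tilde A,\mathcal E)^2]$. Theorem 2 of Arumugam and Van Roy (2021a) states that, with $\beta=\frac{1-\gamma^2}{(1-\gamma)^2\Gamma}$, for every $\tau$ and every target,
$$\mathrm{Reg}_\tau\le2\sqrt{\frac{\Gamma I_\tau(\tilde A)}{1-\gamma^2}}+\frac{2\sqrt{\mathbb E_\tau[d(\tilde A,\mathcal E)^2]}}{1-\gamma}.\tag{1}$$
Satisficing Thompson sampling (STS) probability matches one fixed target forever. Thompson sampling is the case $\tilde A=A_\star$. For the fixed target, Theorem 1 of Russo and Van Roy (2022) gives
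$$\mathrm{Reg}_\tau\le\sqrt{\frac{\Gamma I_\tau(\tilde A)}{1-\gamma^2}}+\frac{D_\tau(\tilde A)}{1-\gamma}.\tag{2}$$

Every target has $D_\tau\ge\bar u_\tau/2$ or $I_\tau\ge\mathcal R_\tau(\bar u_\tau/2)$. Both bounds are therefore $\Omega(\sqrt T)$ on every fixed problem with $\bar u_\tau>0$, even after optimizing the target.

## 4 Approach

### 4.1 Notation

For $x\ge0$, define the *local rate* of a target by
$$M_t(x;\tilde A)=I_t(\tilde A)-\inf\Big\{I_t(B):\ \mathbb P_t(B\in\cdot)=\mathbb P_t(\tilde A\in\cdot),\ \ D_t(B)\le D_t(\tilde A)+x\Big\},$$
where $B$ ranges over targets. It measures the information responsible for the last $x$ units of the target's performance.

For a tolerance $\delta\ge0$, define a weight and a learning cost:
$$w_\delta(x)=\frac{(x-\delta)_+}{x^3},\qquad C_t(\tilde A,\delta)=\int_0^\infty w_\delta(x)\,M_t(x;\tilde A)\,dx .$$
The cost may be infinite when $\delta=0$, and we use the convention $0\cdot\infty=0$. For $m>0$,
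$$\phi_\delta(m):=\int_m^\infty w_\delta(x)\,dx=\begin{cases}(m-\delta/2)/m^2,&m\ge\delta,\\ 1/(2\delta),&m<\delta.\end{cases}\tag{3}$$

### 4.2 Local-Rate Thompson Sampling

The agent scores a target and a tolerance by the loss
$$V_t(\tilde A,\delta)=\frac{D_t(\tilde A)}{1-\gamma}+\frac{\delta}{2(1-\gamma^2)}+\Gamma\,C_t(\tilde A,\delta).$$
Let $\overline V_t$ be the same expression with $M_t(x;\tilde A)$ replaced by $I_t(\tilde A)-\mathcal R_t(D_t(\tilde A)+x)$. Appendix B shows that $V_t\le\overline V_t$, and that $\overline V_t$ has a minimizer whose target lies on the rate-distortion curve.

> **Algorithm 1: Local-Rate Thompson Sampling (LRTS)**
>
> **Input:** $\gamma$ and $\Gamma$. For $t=0,1,2,\dots$:
> 1. Find a challenger $(B,\delta')$ that minimizes $\overline V_t$.
> 2. If $t\ge1$ and $V_t(\tilde A_{t-1},\gamma\delta_{t-1})\le\overline V_t(B,\delta')$, set $(\tilde A_t,\delta_t)=(\tilde A_{t-1},\gamma\delta_{t-1})$. Otherwise set $(\tilde A_t,\delta_t)=(B,\delta')$.
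> 3. Probability match $\tilde A_t$ and observe $O_{t+1}$.

Step 1 is a search over two scalars once the curve has been traced, for instance by the algorithm of Blahut (1972) and Arimoto (1972). The infimum defining $M_t$ is a convex problem of entropic optimal transport. As with (1), our guarantees concern exact posteriors and exact optimization.

## 5 Regret Analysis

Proofs for this section are in Appendices B and C. We first relate the local rate to the rate-distortion curve.

**Lemma 1.** *The function $M_t(\cdot\,;\tilde A)$ is non-decreasing, and*
$$0\le M_t(x;\tilde A)\le I_t(\tilde A)-\mathcal R_t(D_t(\tilde A)+x).$$
*If $x\ge\Delta_t(\tilde A)$, then $M_t(x;\tilde A)=I_t(\tilde A)$.*

The next lemma is the central step. The local rate at every scale is a supermartingale. Each nat gained is deducted from all scales above the current shortfall.

**Lemma 2.** *For every agent, every target $\tilde A$, and every $x\ge0$,*
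$$\mathbb E_t[M_{t+1}(x;\tilde A)]+\mathbf 1\{\Delta_t(\tilde A)\le x\}\;\mathbb I_t(\tilde A;(A_t,O_{t+1}))\le M_t(x;\tilde A).$$

Integrating over scales converts information into regret.

**Lemma 3.** *Suppose that in period $t$ the agent probability matches $\tilde A$ with probability $\alpha\in[0,1]$, and otherwise uses any admissible rule. Then, for every $\delta\ge0$,*
$$\alpha\,\big(\Delta_t(\tilde A)-\delta/2\big)_++\Gamma\,\mathbb E_t[C_{t+1}(\tilde A,\delta)]\le\Gamma\,C_t(\tilde A,\delta).$$

This yields our main result.

**Theorem 1.** *Under LRTS, for every $\tau$, every target $\tilde A$ and every $\delta\ge0$,*
$$\mathrm{Reg}_\tau\le\frac{D}{1-\gamma}+\frac{\delta}{2(1-\gamma^2)}+\Gamma\int_\delta^\infty\frac{x-\delta}{x^3}\,\big[I-\mathcal R_\tau(D+x)\big]\,dx,\tag{4}$$
*where $I=I_\tau(\tilde A)$ and $D=D_\tau(\tilde A)$. STS satisfies the same inequality for its own fixed target.*

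Discarding the term $\mathcal R_\tau(D+x)$ recovers the earlier bounds.

**Corollary 1.** *LRTS satisfies (2) for all targets and all $\tau$ simultaneously. In particular, its regret is at most half the right-hand side of (1).*

Keeping that term can change the order of the regret. Define
$$\Psi_\tau(T)=\int_0^\infty\min\Big\{T,\frac{\Gamma s_\tau(u)}{u}\Big\}\,du,\qquad K_\tau(\epsilon)=\int_\epsilon^\infty\frac{s_\tau(u)}u\,du .$$

**Theorem 2.** *Under LRTS, $\mathrm{Reg}_\tau\le2\Psi_\tau(T)$ for every $\tau$. In particular, if $s_\tau(u)\le\kappa u^{-\alpha}$ for some $\kappa,\alpha>0$ and all $u>0$, then*
$$\mathrm{Reg}_\tau\le2\,(1+1/\alpha)\,(\Gamma\kappa)^{\frac1{1+\alpha}}\,T^{\frac\alpha{1+\alpha}}.$$

For $\alpha<1$, this is polynomially smaller than (1) and (2). For $\alpha=1$, it equals $4\sqrt{\Gamma\kappa T}$, however large the total rate is. Fast rates also follow from conditions on action gaps, under any feedback structure that satisfies Assumption 1.

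**Corollary 2.** *Let $G=\min_{a\ne A_\star}d(a,\mathcal E)$, $L=\log(e|\mathcal A|T)$, and $c,\nu>0$. The following hold for LRTS and for Thompson sampling.*

*(a) If $G\ge c$ almost surely, then*
$$\mathrm{Reg}_\tau\le \frac c2+\frac{\Gamma L}c\log(eT).$$

*(b) If $\mathbb P_\tau(G\le y)\le(y/c)^\nu$ for all $y>0$, then*
$$\mathrm{Reg}_\tau\le\Big(\frac c2+\frac{2(1+\nu)\Gamma L}c\Big)\,T^{\frac1{2+\nu}}.$$

We turn to undiscounted regret. From the initial period, one agent can serve all horizons and all discount factors at once. Appendix C describes this agent.

**Theorem 3.** *There is an agent, using neither $\Gamma$ nor a horizon, such that for all deterministic weights $\omega_t\in[0,1]$ with finite, positive sum,*
$$\mathbb E\Big[\sum_{t\ge0}\omega_t\,d(A_t,\mathcal E)\Big]\le16\,\Psi_0\Big(\sum_{t\ge0}\omega_t\Big).$$
*In particular, its regret over the first $n$ periods is at most $16\Psi_0(n)$ for every $n$.*

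## 6 Lower Bounds

Proofs for this section are in Appendix D.

### 6.1 Optimality of the Slope Integral

Assumption 1 restricts which curves can occur. A target attaining $\mathcal R(u)$ has $\Delta\ge\bar u-u$ and $g\le\mathcal R(u)$. Hence $\Gamma\mathcal R(u)\ge(\bar u-u)^2$ on $[0,\bar u]$. Theorem 2 is tight for every curve that meets this necessary condition with a factor of two to spare.

**Theorem 4.** *Let $\Gamma,\bar u>0$. Let $\mathcal R:[0,\infty)\to[0,\infty)$ be continuous, convex, and zero on $[\bar u,\infty)$, with slope $s$. Suppose that*
$$\Gamma\mathcal R(u)\ge2(\bar u-u)^2\qquad(0\le u\le\bar u).\tag{5}$$
*There is a sequence of finite problems, each satisfying Assumption 1 with this $\Gamma$, whose prior rate-distortion functions converge uniformly to $\mathcal R$. Along this sequence, for every $\gamma\in[0,1)$,*
$$\liminf\ \inf_{\text{agents}}\ \mathrm{Reg}_0\ \ge\ \frac16\int_0^\infty\min\Big\{T,\frac{\Gamma s(u)}u\Big\}\,du .$$

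The reward range grows along this sequence. Theorem 4 therefore concerns guarantees that, like (1), (2) and (4), do not involve the reward range. Additional structure in a particular model can permit smaller regret.

### 6.2 A Separation from BLASTS

The improvement cannot be obtained by reanalyzing or retuning BLASTS.

**Theorem 5.** *For every $\gamma\in[0,1)$, there is a problem with 18 actions, rewards in $\{0,1\}$ and $\Gamma=9$ on which:*

*(a) LRTS has $\mathrm{Reg}_0\le\frac14+18\log(6eT)\log(eT)$.*

*(b) BLASTS with exact minimization has $\mathrm{Reg}_0\ge\sqrt T/16$ for every choice of multipliers $\beta_t\in(0,\infty)$, even history-dependent ones.*

In this problem, the first observation reduces the rate of a second target to at most one bit. That bit is very expensive to learn. BLASTS sees only the low rate and commits to the second target.

## 7 Conclusion

Under a uniform bound on the information ratio, worst-case regret is determined, up to constants, by an integral of the slope of the rate-distortion curve. An agent attains this bound by scoring targets with their local rates and keeping its current target until a cheaper one appears. Two questions remain open here. One is whether an untuned agent can meet the bound from every starting period. The other is how the guarantee degrades when the posterior is replaced by finitely many samples.

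## References

- Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*.
- Arumugam, D. and Van Roy, B. (2021a). Deciding what to learn: A rate-distortion approach. *ICML*. arXiv:2101.06197.
- Arumugam, D. and Van Roy, B. (2021b). The value of information when deciding what to learn. *NeurIPS*. arXiv:2110.13973.
- Atsidakou, A., Kveton, B., Katariya, S., Caramanis, C. and Sanghavi, S. (2023). Finite-time logarithmic Bayes regret upper bounds. *NeurIPS*.
- Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*.
- Cover, T. and Thomas, J. (2006). *Elements of Information Theory*, 2nd ed. Wiley.
- Csiszár, I. (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.*
- Dong, S. and Van Roy, B. (2018). An information-theoretic analysis for Thompson sampling with many actions. arXiv:1805.11845.
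- Gouverneur, A., Rodríguez-Gálvez, B., Oechtering, T. and Skoglund, M. (2024). Chained information-theoretic bounds and tight regret rate for linear bandit problems. arXiv:2403.03361.
- Kirschner, J., Lattimore, T., Vernade, C. and Szepesvári, C. (2021). Asymptotically optimal information-directed sampling. *COLT*. arXiv:2011.05944.
- Lei, E., Hassani, H. and Saeedi Bidokhti, S. (2023). On a relation between the rate-distortion function and optimal transport. arXiv:2307.00246.
- Min, S. and Russo, D. (2023). An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
- Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *JMLR*.
- Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Math. Oper. Res.* arXiv:1803.02855.
- Saldi, N., Linder, T. and Yüksel, S. (2015). Output constrained lossy source coding with limited common randomness. *IEEE Trans. Inf. Theory*.
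- Shufaro, I., Merlis, N., Weinberger, N. and Mannor, S. (2025). On bits and bandits: Quantifying the regret-information trade-off. *ICLR*. arXiv:2405.16581.
- Xu, W., Zhu, Y. and Van Roy, B. (2026). An information-theoretic definition for open-ended learning. arXiv:2606.08369.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*.

## Appendix A: Related Work

The information ratio is due to Russo and Van Roy (2016). The closest results to ours are (1) and (2). We take the setting, the idea of adapting the target, and identity (6) below from Arumugam and Van Roy (2021a). Russo and Van Roy (2022) prove (2) under a weaker, time-averaged condition on the information ratio. Our improvement for STS uses a bound at every history, though only for the fixed target.

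Related rate-distortion analyses cover large action sets (Dong and Van Roy, 2018), information-directed sampling (Arumugam and Van Roy, 2021b), and nonstationarity (Min and Russo, 2023). Gouverneur et al. (2024) use several scales by chaining. Their argument needs a metric on actions and sub-Gaussian reward increments, and it yields an integral of metric entropy.

That good performance requires information is the usual converse of rate-distortion theory. Shufaro et al. (2025) study this relation for bandits. Xu et al. (2026) bound the information needed for an attained reward by $\mathbb I(\mathcal E;H_t)$. We use a converse of this kind inside an upper bound, applied to information about the target.

Localizing entropy is classical in statistics (see Yang and Barron, 1999). Deriving fast rates by feeding regret back into its own bound is familiar from online learning (Zimmert and Seldin, 2021). Gap-dependent polylogarithmic bounds are known for particular models (Kirschner et al., 2021; Atsidakou et al., 2023), where they can be sharper than Corollary 2.

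The infimum defining $M_t$ is an output-constrained rate-distortion function (Saldi et al., 2015). Lei et al. (2023) discuss the link between rate-distortion and entropic transport. Retaining the previous plan as a candidate, doubling a budget, and mixing exploration with a greedy action are standard devices. To our knowledge, Lemma 2, the slope bound and its converse are new.

## Appendix B: Discounted Regret Analysis

**Proof of Lemma 1.** The feasible set in the definition of $M_t$ grows with $x$ and contains $\tilde A$. Every member has rate at least $\mathcal R_t(D_t+x)$. An independent draw from $\mathbb P_t(\tilde A\in\cdot)$ has rate zero and distortion $D_t+\Delta_t$, so it is feasible when $x\ge\Delta_t$. ∎

**LRTS is well defined.** Lemma 1 gives $V_t\le\overline V_t$. A target with distortion $D\le\bar u_t$ can be replaced by one attaining $\mathcal R_t(D)$ without increasing $\overline V_t$. A target with $D>\bar u_t$ can be replaced by the best constant action. So it suffices to minimize over $(D,\delta)\in[0,\bar u_t]\times[0,\infty)$ with $I=\mathcal R_t(D)$.

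This function is lower semicontinuous by Fact 1 and Fatou's lemma. It tends to infinity with $\delta$ and is finite at $(\bar u_t,0)$. A minimizer therefore exists. We break ties by a fixed rule.

**Proof of Lemma 2.** Put $Y=(A_t,O_{t+1})$. Under $\mathbb P_t$, the variables $\tilde A$ and $Y$ are independent given $\mathcal E$. The chain rule gives
$$I_t(\tilde A)=\mathbb I_t(\tilde A;Y)+\mathbb E_t[I_{t+1}(\tilde A)].\tag{6}$$
If $x\ge\Delta_t$, then $M_t(x;\tilde A)=I_t(\tilde A)$, while $M_{t+1}(x;\tilde A)\le I_{t+1}(\tilde A)$ always. In this case (6) proves the claim.

It remains to show that $\mathbb E_t[M_{t+1}(x;\tilde A)]\le M_t(x;\tilde A)$ for every $x$. Fix $\xi>0$. For each possible value $y$ of $Y$, choose a kernel $p_y$ that is feasible for $M_{t+1}(x;\tilde A)$ at the history $(H_t,y)$ and is within $\xi$ of the infimum. Draw $B$ from $p_Y(\cdot\,|\,\mathcal E)$.

Given $Y$, the variables $B$ and $\tilde A$ have the same law. Hence they have the same law under $\mathbb P_t$, and
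$$\mathbb I_t(B;Y)=\mathbb I_t(\tilde A;Y).\tag{7}$$
Moreover,
$$\mathbb E_t[d(B,\mathcal E)]\le\mathbb E_t[D_{t+1}(\tilde A)]+x=D_t(\tilde A)+x.$$
The target with kernel $\mathbb P_t(B\in\cdot\,|\,\mathcal E)$ has the same joint law with $\mathcal E$ as $B$. It is therefore feasible for $M_t(x;\tilde A)$, and its rate is
$$\mathbb I_t(\mathcal E;B)\le\mathbb I_t(B;Y)+\mathbb I_t(\mathcal E;B\,|\,Y).$$
Subtracting this from (6) and using (7),
$$M_t(x;\tilde A)\ge\mathbb E_t[I_{t+1}(\tilde A)]-\mathbb I_t(\mathcal E;B\,|\,Y)\ge\mathbb E_t[M_{t+1}(x;\tilde A)]-\xi .$$
Let $\xi\to0$. ∎

**Proof of Lemma 3.** Under $\mathbb P_t$, the action $A_t$ is independent of $(\mathcal E,\tilde A)$. Also $\mathbb P_t(A_t=a)\ge\alpha\,\mathbb P_t(\tilde A=a)$. Thus
$$\mathbb I_t(\tilde A;(A_t,O_{t+1}))=\sum_a\mathbb P_t(A_t=a)\,\mathbb I_t(\tilde A;O_{t+1}\,|\,A_t=a)\ge\alpha g_t\ge\frac{\alpha\Delta_t^2}\Gamma.$$
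Multiply Lemma 2 by $\Gamma w_\delta(x)$ and integrate. If $\Delta_t\le0$, dropping the information term proves the claim. If $\Delta_t>0$, we obtain
$$\Gamma\,\mathbb E_t[C_{t+1}]+\alpha\,\Delta_t^2\,\phi_\delta(\Delta_t)\le\Gamma C_t.$$
By (3), $m^2\phi_\delta(m)\ge(m-\delta/2)_+$. This is an equality for $m\ge\delta$, and it follows from $(m-\delta)^2\ge0$ for $m<\delta$. ∎

**Proof of Theorem 1.** For $\gamma>0$, the substitution $x=\gamma y$ and the monotonicity of $M_t$ give
$$\gamma\,C_t(\tilde A,\gamma\delta)=\int_0^\infty w_\delta(y)\,M_t(\gamma y;\tilde A)\,dy\le C_t(\tilde A,\delta).\tag{8}$$
For $\gamma=0$, the left side is zero and the inequality is trivial.

Put $W_t=V_t(\tilde A_t,\delta_t)\ge0$. Step 2 of LRTS and $V_t\le\overline V_t$ ensure that
$$W_t\le\min\overline V_t,\qquad W_{t+1}\le V_{t+1}(\tilde A_t,\gamma\delta_t).\tag{9}$$
Evaluate $D_t$ and $\Delta_t$ at $\tilde A_t$. We apply (9), (8) and the identity $\mathbb E_t[D_{t+1}(\tilde A_t)]=D_t$, and then Lemma 3 with $\alpha=1$:
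$$
\begin{aligned}
\gamma\,\mathbb E_t[W_{t+1}]
&\le\frac{\gamma D_t}{1-\gamma}+\frac{\gamma^2\delta_t}{2(1-\gamma^2)}+\Gamma\,\mathbb E_t[C_{t+1}(\tilde A_t,\delta_t)]\\
&\le\frac{\gamma D_t}{1-\gamma}+\frac{\gamma^2\delta_t}{2(1-\gamma^2)}+\Gamma\,C_t(\tilde A_t,\delta_t)-\Delta_t+\frac{\delta_t}2\\
&=W_t-D_t-\Delta_t .
\end{aligned}
$$
Since $D_t+\Delta_t=\mathbb E_t[d(A_t,\mathcal E)]$, multiplying by $\gamma^{t-\tau}$ and telescoping gives $\mathrm{Reg}_\tau\le W_\tau$. By (9), $W_\tau\le\overline V_\tau(\tilde A,\delta)$, which is (4).

For STS, we may assume that the right side of (4) is finite. The same calculation applies to $W_t=V_t(\tilde A,\gamma^{t-\tau}\delta)$ for $t\ge\tau$. ∎

**Proof of Corollary 1.** Suppose $I>0$. By (3), the last term of (4) is at most $\Gamma I/(2\delta)$. Choosing $\delta=\sqrt{\Gamma I(1-\gamma^2)}$ gives (2). If $I=0$, the integrand vanishes and we take $\delta=0$. Finally, $D\le\sqrt{\mathbb E_\tau[d(\tilde A,\mathcal E)^2]}$ by Jensen's inequality. ∎

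**Proof of Theorem 2.** We omit the subscript $\tau$. If $\bar u=0$, apply (4) to the best constant action with $\delta=0$.

Otherwise, $s(u)/u$ is non-increasing, diverges at zero, and vanishes beyond $\bar u$. Splitting the integral where $\Gamma s(u)/u$ crosses $T$ gives
$$\Psi(T)=\min_{\epsilon>0}\,\{T\epsilon+\Gamma K(\epsilon)\},\tag{10}$$
with a minimizer in $(0,\bar u]$.

For $\epsilon\in(0,\bar u]$, take $\delta=2\epsilon$ and a target attaining $\mathcal R(\epsilon)$. Both cases of (3) satisfy $\phi_{2\epsilon}(m)\le1/(m+\epsilon)$. Tonelli's theorem then gives
$$\int_0^\infty w_{2\epsilon}(x)\,[\mathcal R(\epsilon)-\mathcal R(\epsilon+x)]\,dx=\int_\epsilon^\infty s(u)\,\phi_{2\epsilon}(u-\epsilon)\,du\le K(\epsilon).\tag{11}$$
So the right side of (4) is at most $2T\epsilon+\Gamma K(\epsilon)$. At the minimizer of (10), this is at most $2\Psi(T)$.

For the power law, use $K(\epsilon)\le\kappa\epsilon^{-\alpha}/\alpha$ in (10), with $\epsilon=(\Gamma\kappa/T)^{1/(1+\alpha)}$. ∎

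**Proof of Corollary 2.** Apply (4) with $\tilde A=A_\star$, so that $D=0$ and $I=\mathbb H_\tau(A_\star)$. Suppose every target $B$ with $D_\tau(B)\le x$ satisfies $\mathbb P_\tau(B\ne A_\star)\le\zeta(x)$, where $\zeta(x)\in[1/T,1]$. Data processing and (I3) give
$$I-\mathcal R_\tau(x)\le L\,\zeta(x).\tag{12}$$

For (a), take $\delta=c/T$. By Markov's inequality, $\zeta(x)=\min\{1,x/c\}$ is valid for $x\ge\delta$. Since $w_\delta(x)\le x^{-2}$, the integral in (4) is at most $(L/c)(\log T+1)$. The tolerance term is at most $T\delta/2=c/2$.

For (b), $\mathbb P_\tau(B\ne A_\star)\le(y/c)^\nu+x/y$ for every $y>0$. Choosing $y=c(x/c)^{1/(1+\nu)}$ allows
$$\zeta(x)=\min\{1,\,2(x/c)^{\nu/(1+\nu)}\}.$$
Take $\delta=c\,T^{-(1+\nu)/(2+\nu)}$, so that $\zeta(x)\ge1/T$ for $x\ge\delta$. The integral in (4) is at most $2(1+\nu)(L/c)\,T^{1/(2+\nu)}$. The tolerance term is at most $(c/2)\,T^{1/(2+\nu)}$. ∎

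## Appendix C: Undiscounted and Horizon-Free Regret Analysis

A *greedy* action minimizes $\mathbb E_t[d(a,\mathcal E)]$ and has expected regret $\bar u_t$. If $\bar u_0=0$, greedy play has zero regret, so assume $\bar u_0>0$.

On $(0,\bar u_0]$, the function $K=K_0$ decreases continuously and strictly from $\infty$ to $0$. Define $\epsilon_1=\bar u_0/2$ and $K(\epsilon_{k+1})=2K(\epsilon_k)$, so that $\epsilon_k\downarrow0$. Let $\tilde A^k$ attain $\mathcal R_0(\epsilon_k)$.

> **Algorithm 2.** In period $t$, play greedily if $\bar u_t=0$. Otherwise:
> 1. Let $k_t$ be the least $k$ with $D_t(\tilde A^k)+\epsilon_k\le\bar u_t/2$.
> 2. Put $\rho_t=D_t(\tilde A^{k_t})+\Delta_t(\tilde A^{k_t})$.
> 3. With probability $\bar u_t/\rho_t$, probability match $\tilde A^{k_t}$. Otherwise play greedily.

Since $\mathbb E[D_t(\tilde A^k)]=\epsilon_k$, we have $D_t(\tilde A^k)\to0$ at every history of positive probability. So $k_t$ exists. Also $\rho_t\ge\bar u_t$, because $\rho_t$ is the expected regret of an admissible rule. Set $k_t=0$ when $\bar u_t=0$.

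**Proof of Theorem 3.** Write $S=\sum_t\omega_t$. Step 3 gives $\mathbb E_t[d(A_t,\mathcal E)]\le2\bar u_t$.

Fix $k\ge1$. When $k_t=k$,
$$\Delta_t(\tilde A^k)-\epsilon_k\ge\rho_t-\bar u_t/2\ge\rho_t/2.$$
Apply Lemma 3 to $\tilde A^k$ with $\delta=2\epsilon_k$. Take $\alpha=\bar u_t/\rho_t$ when $k_t=k$, and $\alpha=0$ otherwise. Telescoping, and then using Lemma 1 and (11), gives
$$\mathbb E\sum_t\mathbf 1\{k_t=k\}\,\bar u_t\le2\Gamma\,C_0(\tilde A^k,2\epsilon_k)\le2\Gamma K(\epsilon_k).$$
The sum of these bounds over $k\le n$ is at most $4\Gamma K(\epsilon_n)$.

When $k_t>n$, we have $\bar u_t<2(D_t(\tilde A^n)+\epsilon_n)$. The right side is non-negative and has mean $4\epsilon_n$. Hence, for every $n\ge1$,
$$\mathbb E\sum_t\omega_t\,d(A_t,\mathcal E)\le8\big(S\epsilon_n+\Gamma K(\epsilon_n)\big).$$

Let $\epsilon$ minimize (10) at horizon $S$. If $\epsilon\le\epsilon_1$, take the least $n$ with $\epsilon_n\le\epsilon$. Then $K(\epsilon_n)\le2K(\epsilon)$, and the bound is at most $16\Psi_0(S)$.

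If $\epsilon>\epsilon_1$, use $\mathbb E[\bar u_t]\le\bar u_0$, which holds because the mean of a minimum is at most the minimum of the means. The regret is then at most $2S\bar u_0\le4S\epsilon\le4\Psi_0(S)$. ∎

## Appendix D: Proofs of the Lower Bounds

### D.1 Proof of Theorem 4

**Construction.** Fix $n$. Put $v=\bar u/n$ and $u_i=iv$. For $1\le i\le n$, set
$$h_i=\mathcal R(u_{i-1})-\mathcal R(u_i),\qquad b_i=\frac{h_i}v,\qquad p_i=\min\Big\{1,\frac{5u_i}{\Gamma b_i}\Big\}.$$
Convexity and (5) give $b_1\ge\dots\ge b_n>0$. Let $\mathcal R^{(n)}\ge\mathcal R$ be the piecewise-linear interpolant of $\mathcal R$ at the points $u_i$. Filling the coordinates with the smallest $b_i$ first shows that
$$\mathcal R^{(n)}(u)=\min\Big\{\sum_ib_iz_i:\ 0\le z_i\le v,\ \sum_iz_i\ge\bar u-u\Big\}.\tag{13}$$

Choose an integer $N\ge\max\{n,3\}$ large enough that $\pi_i:=h_i/\log N<1$ for all $i$, and
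$$\frac1N\le\frac1{\log^2N},\qquad\frac{1+2\log\log N}{\log N}\le\frac1{20},\qquad\frac{2nv^2}{(\min_ip_ih_i)\log N}\le\frac\Gamma{19}.\tag{14}$$

The problem is as follows.

- The environment consists of independent variables $X_1,\dots,X_n$. With probability $\pi_i$, the variable $X_i$ is uniform on $\{1,\dots,N\}$. Otherwise $X_i=0$.
- Actions are vectors $a\in\{1,\dots,N\}^n$.
- Whatever the action, coordinate $O^i$ of the observation equals $X_i$ with probability $p_i$ and is erased otherwise. Erasures are independent across coordinates and periods, and independent of everything else.
- The reward is $\sum_i\frac{v}{\pi_ip_i}\mathbf 1\{O^i=a_i\}$.

The regret of an action is therefore
$$d(a,\mathcal E)=\sum_i\frac v{\pi_i}\,\mathbf 1\{X_i\ne0,\ a_i\ne X_i\}.$$
At any history, the revealed coordinates are known. Those in the unrevealed set $U$ remain independent and keep their priors.

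For a target $\tilde A$ with coordinates $\tilde A_i$, and for $i\in U$, define
$$\sigma_i=\mathbb P_t(\tilde A_i=X_i\mid X_i\ne0),\qquad\ell(\sigma)=\frac{\mathrm{kl}(\sigma\|1/N)}{\log N}.$$
The indicator of $X_i\ne0$ is a function of $X_i$. The chain rule and (I2) thus give
$$\mathbb I_t(X_i;\tilde A)\ge\pi_i\,\mathbb I_t(X_i;\tilde A\mid X_i\ne0)\ge h_i\,\ell(\sigma_i).\tag{15}$$

**The rate-distortion function.** At $t=0$, the distortion of a target is $\sum_iv(1-\sigma_i)$. By (I1) and (15), its rate is at least $\sum_ih_i\ell(\sigma_i)$.

A product kernel attains equality for any values $\sigma_i\in[0,1]$. When $X_i=0$, it outputs a uniform symbol. Otherwise it outputs $X_i$ with probability $\sigma_i$, and a uniformly chosen other symbol with the remaining probability.

Expanding the relative entropy shows that $|\ell(\sigma)-\sigma|\le\log2/\log N$. Comparing with (13) at $z_i=v\sigma_i$ gives
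$$\sup_u|\mathcal R_0(u)-\mathcal R^{(n)}(u)|\le\frac{\mathcal R(0)\log2}{\log N}.$$
Hence $\mathcal R_0\to\mathcal R$ uniformly as $n\to\infty$.

**The information ratio.** Fix any history and any target. For $i\in U$, put
$$z_i=v\,|\sigma_i-1/N|\le v,\qquad J_i=p_ih_i\,\ell(\sigma_i).$$
A revealed coordinate contributes nothing to $\Delta_t$, and an unrevealed one contributes $v(\sigma_i-1/N)$. The coordinates of the observation are independent, and $\mathbb I_t(O^i;\tilde A)=p_i\,\mathbb I_t(X_i;\tilde A)$. By (I1) and (15),
$$|\Delta_t|\le\sum_{i\in U}z_i,\qquad g_t\ge\sum_{i\in U}J_i .$$

We split $U$ into three sets. The set $U_0$ contains the indices with $\sigma_i<1/\log^2N$. Among the other indices, $U_1$ contains those with $p_i<1$, and $U_2$ those with $p_i=1$. Let $Z_j=\sum_{i\in U_j}z_i$ and $Q_j=\sum_{i\in U_j}J_i$.

On $U_0$, the inequality $\mathrm{kl}(a\|b)\ge(a-b)^2/(2\max\{a,b\})$ gives $\ell(\sigma_i)\ge\frac12(\sigma_i-1/N)^2\log N$. By Cauchy-Schwarz and (14),
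$$Z_0^2\le n\sum_{i\in U_0}z_i^2\le\tfrac1{19}\Gamma Q_0 .$$

On $U_1\cup U_2$, we have $\sigma_i\ge1/N$, so $z_i\le v\sigma_i$. The inequality $\mathrm{kl}(a\|b)\ge a\log(a/b)-a$ and (14) give $\ell(\sigma_i)\ge\frac{19}{20}\sigma_i$. Thus $J_i\ge\frac{19}{20}p_ib_iz_i$.

For $U_1$, the sum of the $z_j$ with $j\le i$ is at most $u_i$. Therefore
$$Z_1^2\le2\sum_{i\in U_1}z_iu_i=\frac{2\Gamma}5\sum_{i\in U_1}p_ib_iz_i\le\tfrac8{19}\Gamma Q_1 .$$

For $U_2$, (5) and (13) give
$$Z_2^2\le\frac\Gamma2\,\mathcal R(\bar u-Z_2)\le\frac\Gamma2\,\mathcal R^{(n)}(\bar u-Z_2)\le\frac\Gamma2\sum_{i\in U_2}b_iz_i\le\tfrac{10}{19}\Gamma Q_2 .$$

The three coefficients sum to one. Cauchy-Schwarz now gives
$$\Delta_t^2\le(Z_0+Z_1+Z_2)^2\le\Gamma(Q_0+Q_1+Q_2)\le\Gamma g_t .$$
This verifies Assumption 1.

**The regret.** Coordinate $i$ is unrevealed at time $t$ with probability $(1-p_i)^t$. In that event it contributes expected regret $v(1-1/N)$, whatever the agent does. All contributions are non-negative, so
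$$\frac{\mathrm{Reg}_0}{1-1/N}\ge\sum_i\frac v{1-\gamma(1-p_i)}\ge\sum_i\frac v{1/T+5u_i/(\Gamma b_i)}\ge\frac16\sum_iv\min\Big\{T,\frac{\Gamma b_i}{u_i}\Big\}.$$
For $u\ge u_i$, convexity gives $s(u)/u\le b_i/u_i$. The last sum is therefore at least
$$\int_v^\infty\min\Big\{T,\frac{\Gamma s(u)}u\Big\}\,du.$$
Letting $n\to\infty$ completes the proof. The construction does not depend on $\gamma$. ∎

### D.2 Proof of Theorem 5

**Construction.** Put $\eta=1/(4\sqrt T)$. Let $X$ and $Y$ be uniform on $\{1,\dots,6\}$ and let $Z$ be uniform on $\{0,1\}$, all independent. The environment is $\mathcal E=(X,Y,Z)$. There are six actions $j$ and twelve actions $(j,z)$, with regrets
$$d(j,\mathcal E)=\tfrac12\mathbf 1\{j\ne X\},\qquad d((j,z),\mathcal E)=\begin{cases}\tfrac12,&j\ne Y,\\ \eta\,\mathbf 1\{z\ne Z\},&j=Y.\end{cases}$$
The reward is Bernoulli with mean $\frac34-d(a,\mathcal E)$. Each observation consists of the reward and $Y$.

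Assumption 1 follows from the argument of Russo and Van Roy (2016). Let $q$ be the posterior law of a target, and put $m_{ab}=\mathbb E_t[\bar r(a)\mid\tilde A=b]-\mathbb E_t[\bar r(a)]$. Then $\Delta_t=\sum_aq_am_{aa}$. By Pinsker's inequality and Cauchy-Schwarz,
$$g_t\ge2\sum_{a,b}q_aq_bm_{ab}^2\ge2\sum_a(q_am_{aa})^2\ge\Delta_t^2/9 .$$

**(a)** Use (4) with the target $X$, which has $D=0$ and $I=\log6$. Let $B$ be any target with distortion at most $x$. The event $\{d(B,\mathcal E)<\frac12\}$ has probability $1-\zeta$ for some $\zeta\le\min\{1,2x\}$. Under the product of the marginals, it has probability $\frac16$. By (I2),
$$I_0(B)\ge\mathrm{kl}(1-\zeta\,\|\,\tfrac16)\ge\log6-\zeta\log(6e/\zeta).$$
The subtracted term increases with $\zeta$ on $[0,1]$. So (12) holds for $x\ge1/(2T)$, with $L=\log(6eT)$ and $\zeta(x)=\min\{1,2x\}$. The calculation for Corollary 2(a), with $c=\frac12$ and $\Gamma=9$, gives the claim.

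**(b)** We show by induction that, in every period $t\ge1$, BLASTS plays $(Y,0)$ or $(Y,1)$.

Suppose this held in periods $1,\dots,t-1$. Under $\mathbb P_t$, the value of $Y$ is known, and $X$ and $Z$ are independent. At most one observed reward depends on $X$, and its likelihood ratios lie in $[\frac13,3]$. Hence $\max_j\mathbb P_t(X=j)\le\frac38$.

For a distribution $q$ on actions, put
$$f(q)=-\mathbb E_t\Big[\log\sum_aq(a)\,e^{-\beta_td(a,\mathcal E)^2}\Big].$$
Consider the functional
$$\mathbb E_t\Big[\mathrm{KL}\big(p(\cdot|\mathcal E)\,\|\,q\big)+\beta_t\sum_ap(a|\mathcal E)\,d(a,\mathcal E)^2\Big].$$
Its minimum over kernels $p$ is $f(q)$. Its minimum over $q$ is the BLASTS loss of $p$, attained at the marginal of $p$. So the marginal of any minimizer of the BLASTS loss minimizes $f$.

Every action $a\notin\{(Y,0),(Y,1)\}$ satisfies
$$\mathbb E_t\big[e^{-\beta_td(a,\mathcal E)^2}\,\big|\,Z\big]\le\tfrac12\big(1+e^{-\beta_t/4}\big)<\tfrac12\big(1+e^{-\beta_t\eta^2}\big).$$
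For either value of $Z$, the right side is the average of $e^{-\beta_td^2}$ over $(Y,0)$ and $(Y,1)$. The regrets of these two actions depend only on $Z$. By Jensen's inequality conditional on $Z$, moving all mass on other actions evenly onto these two strictly decreases $f$ whenever that mass is positive. This completes the induction.

Let $P^z$ be the law of $(H_t,A_t)$ given $Z=z$. For $b\in[\frac12,\frac34]$, we have $\mathrm{kl}(a\|b)\le\frac{(a-b)^2}{b(1-b)}\le\frac{16}3(a-b)^2$. Conditioning on $(X,Y)$ and applying the chain rule gives
$$\mathrm{KL}(P^0\|P^1)\le\frac{16}3\eta^2t=\frac t{3T}.$$
By Pinsker's inequality, BLASTS selects the wrong value of $z$ in period $t\ge1$ with probability at least $\frac12\big(1-\sqrt{t/(6T)}\big)$. In period zero, every action has expected regret at least $\frac5{12}\ge\frac\eta2$.

The distribution $(1-\gamma)\gamma^t$ on $t\ge0$ has mean at most $T$. Jensen's inequality therefore gives
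$$\mathrm{Reg}_0\ge\frac\eta2\sum_{t\ge0}\gamma^t\Big(1-\sqrt{\frac t{6T}}\Big)\ge\frac{\eta T}2\Big(1-\frac1{\sqrt6}\Big)\ge\frac{\sqrt T}{16}.\qquad∎$$
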